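\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\Err}{\mathrm{Err}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tR}{\widetilde{\mathcal{R}}}
\newcommand{\I}{\mathbb{I}}

\begin{document}
\title{A Short Bias Analysis of Test Error Estimation after Model Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The model that wins on a validation set tends to look better than it is. Guan (2018) corrected for this with a rescaled contrast between folds, and showed that the remaining bias is $o(1/\sqrt n)$ when good and bad models are separated. We give a short proof. A deterministic inequality replaces the noise of the selected model by the smallest noise among the good models, and the central limit theorem does the rest. Ties and singular covariance matrices need no separate treatment, and a factor $\log n$ drops out of the separation assumption.

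We also give a short proof for Guan's randomized estimate. Like the original proofs, ours use asymptotic normality of the validation errors. An example shows that the first result can fail without it when the fitted models change with $n$.
\end{abstract}

\section{Introduction}
A tuning parameter is usually chosen by fitting several models and keeping the one with the smallest error on held-out data. Each held-out error is unbiased, but the smallest is not, because a model can win through luck. With $n$ validation points and nearly tied candidates, this optimism is typically of order $1/\sqrt n$, as large as the standard error.

\citet{varma} address the problem by nesting cross-validation, and \citet{tt} estimate the optimism from the error curves of the folds, with no refitting. For sample splitting, \citet{guan} gives two estimates with bias $o(1/\sqrt n)$. The first measures the optimism on folds of size $n/K$ and divides it by $\sqrt K$. Its justification, Theorem 3.4 of that paper, is our main subject. The second, treated in Theorem 3.5 there, uses the add-and-subtract randomization of \citet{harris}, and was carried over to the cross-validated lasso by \citet{gt}.

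The only proof of Guan's Theorem 3.4 that we know is the original one. It sorts the models into classes whose centered errors coincide asymptotically, and passes to a Gaussian limit inside indicator functions. It then compares, class by class and in three cases, the selection events at the two sample sizes.

In this paper we avoid selection events. The \emph{index} of the winner is a discontinuous function of the noise, but the \emph{noise} of the winner is close to a continuous function, namely the minimum over the good models. One inequality (Lemma~\ref{lem:min}) makes this precise and replaces both the classes and the cases.

Reducing to a minimum over the optimal set is a classical idea in stochastic programming. \citet{shapiro} and, for finitely many candidates, \citet{ksh} use it to find the limit law of an empirical optimal value under a fixed distribution. \citet{berman} compute the resulting bias for two tied candidates. Our inequality is a version of this idea for the noise of the selected model, in which the gaps between models may move with $n$.

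Section~\ref{sec:proc} recalls the two estimates, Section~\ref{sec:bias} states the results, and Section~\ref{sec:disc} examines the assumptions. The proofs are in Appendix~\ref{app}.

\section{Test error estimates under sample splitting}
\label{sec:proc}
We condition on the training data, so the $m$ fitted models are not random. Model $j$ has loss $L_j(x,y)$. Given i.i.d.\ validation points $(x_i,y_i)$, $i=1,\dots,n$, its validation error and test error are
\[
Q_j=\frac1n\sum_{i=1}^nL_j(x_i,y_i),\qquad \Err_j=E[L_j(x,y)].
\]
Dropping the subscript $j$ gives a vector in $\mathbb R^m$, and $\|\cdot\|$ is the Euclidean norm. Ties in a minimization may be broken by the smallest index or uniformly at random. Both procedures below are due to \citet{guan}.

\subsection{Estimation with $\cR$}
The criterion $\cR$ selects a minimizer $j^*$ of $Q_j$, and its test error is $\Err(\cR)=E[\Err_{j^*}]$. Split the validation set, independently of the data, into $K\ge2$ folds of size $n/K$. Write $Q^k$ for the vector of mean losses on fold $k$, and $j_k^*$ for a minimizer of $Q^k_j$. The estimate is
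\[
\widehat Q(\cR)=Q_{j^*}+\widehat\Delta,\qquad
\widehat\Delta=\frac1{K\sqrt K}\sum_{k=1}^K\Big(\frac1{K-1}\sum_{l\ne k}Q^l_{j_k^*}-Q^k_{j_k^*}\Big).
\]
The optimism on the whole validation set and on one fold are
\[
\Delta_{out}(n)=E[\Err_{j^*}-Q_{j^*}],\qquad
\Delta_{out}(n/K)=E[\Err_{j_1^*}-Q^1_{j_1^*}].
\]

\subsection{Estimation with $\tR$}
Fix $\alpha,\sigma_0>0$, and let $\hat\Sigma$ be a positive semidefinite estimate of the covariance of the losses. Given the data, draw independent $\epsilon\sim N(0,\sigma_0^2I)$ and $z\sim N(0,\hat\Sigma+\sigma_0^2I)$, and put
\[
\widetilde Q^{\alpha}=Q+\frac{\epsilon+\sqrt\alpha\,z}{\sqrt n},\qquad
\widetilde Q^{1/\alpha}=Q+\frac{\epsilon-z/\sqrt\alpha}{\sqrt n}.
\]
The criterion $\tR$ selects a minimizer $\tilde\jmath$ of $\widetilde Q^\alpha_j$, and $\Err(\tR)=E[\Err_{\tilde\jmath}]$. The estimate $\widehat Q(\tR)$ averages $\widetilde Q^{1/\alpha}_{\tilde\jmath}$ over $H$ draws of $(\epsilon,z)$.

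\section{Bias analysis}
\label{sec:bias}
We keep $m$ and $K$ fixed and let $n\to\infty$ through multiples of $K$. The fitted models, and hence $L$ and $\Err$, may depend on $n$. Define the scaled noise and the scaled gaps by
\[
Z=\sqrt n\,(Q-\Err),\qquad Z^k=\sqrt{n/K}\,(Q^k-\Err),\qquad
\mu_j=\sqrt n\,\big(\Err_j-\min_l\Err_l\big).
\]

\begin{assumption}
\label{ass:clt}
The central limit theorem applies, in either of the following senses.
\begin{enumerate}
\item[(a)] $X=L(x,y)-\Err$ satisfies Lindeberg's condition: $E[\|X\|^2\,\I(\|X\|>\eta\sqrt n)]\to0$ for each $\eta>0$. In this case write $\Sigma_n=\mathrm{Cov}(X)$.
\item[(b)] $Z$ converges in distribution to some $N(0,\Sigma)$, possibly singular. In this case write $\Sigma_n=\Sigma$.
\end{enumerate}
\end{assumption}

\begin{remark}
Condition (a) is automatic if the losses have finite variance and do not depend on $n$. It also holds if they have uniformly bounded moments of some order above $2$, as the 0--1 loss does. Condition (b) is what the proofs of \citet{guan} rely on, and we include it to cover every case that they cover. Lemma 3.1 there asserts it from bounded variances alone. For losses that change with $n$ that implication is false, and so is the bias result without some such condition (Example~\ref{ex:poisson}).
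\end{remark}

\subsection{Bias with $\cR$}
\begin{assumption}
\label{ass:sep}
Every index belongs to $J_{good}=\{j:\mu_j\to0\}$ or to $J_{bad}=\{j:\mu_j\to\infty\}$.
\end{assumption}

This is weaker than Guan's assumption, which asks for $\mu_j/\log n\to\infty$ on $J_{bad}$. Since $\min_j\mu_j=0$ for every $n$, the set $J_{good}$ is not empty. Let $M(v)=\min_{j\in J_{good}}v_j$.

\begin{theorem}
\label{thm:main}
Let $\mathrm{Var}(L_j(x,y))\le C$ for all $j$ and $n$, and let Assumption~\ref{ass:sep} hold. Then
\begin{align}
\sqrt n\,\big(E[\widehat Q(\cR)]-\Err(\cR)\big)
&=\sqrt{n/K}\,\Delta_{out}(n/K)-\sqrt n\,\Delta_{out}(n)\label{eq:id}\\
&=E[M(Z)]-E[M(Z^1)]+o(1).\label{eq:red}
\end{align}
If Assumption~\ref{ass:clt} also holds, these quantities tend to $0$.
\end{theorem}

\subsection{Bias with $\tR$}
The randomized estimate needs no separation.

\begin{theorem}
\label{thm:rand}
Let $\mathrm{Var}(L_j(x,y))\le C$ for all $j$ and $n$, and let Assumption~\ref{ass:clt} hold. If $\hat\Sigma-\Sigma_n\to0$ in probability and $E[\operatorname{tr}\hat\Sigma]=O(1)$, then
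\[
\sqrt n\,\big(E[\widehat Q(\tR)]-\Err(\tR)\big)\to0.
\]
\end{theorem}

\citet{guan} leaves the mode of convergence of $\hat\Sigma$ unspecified. Our two conditions are those of \citet[Theorem 1]{gt}. Both hold if the convergence is deterministic or in mean, and the sample covariance always satisfies the second.

\section{Discussion}
\label{sec:disc}
The two assumptions of Theorem~\ref{thm:main} have separate jobs. Separation reduces the optimism to the mean of a minimum, and normality makes that mean asymptotically the same at both sample sizes. Neither assumption can simply be deleted.

\begin{example}[Without normality]
\label{ex:poisson}
Take $m=K=2$, $x$ uniform on $[0,1]$, and
\[
L_1=-L_2=\sqrt n\,\big(\I(x\le1/n)-1/n\big).
\]
Both variances are $1-1/n$ and both test errors are $0$, so both models are good. Let $N$ and $N'$ count the points with $x_i\le1/n$ in the validation set and in the first fold. Then $M(Z)=-|N-1|$ and $M(Z^1)=-\sqrt2\,|N'-\frac12|$. The mean absolute value of a centered variable is twice the mean of its negative part, so
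\[
E|N-1|=2P(N=0)\to2/e,\qquad E|N'-\tfrac12|=P(N'=0)\to e^{-1/2}.
\]
By \eqref{eq:red}, the scaled bias tends to $\sqrt{2/e}-2/e>0$.
\end{example}

\begin{example}[Without separation]
Let $L_1,L_2$ be independent normal variables with variance $1/2$ and means $0$ and $c/\sqrt n$, where $c>0$. Then $D=Z_1-Z_2$ is standard normal and $Z_{j^*}=Z_1-D\,\I(D>c)$ almost surely. Hence $\sqrt n\,\Delta_{out}(n)=\varphi(c)$, where $\varphi$ is the standard normal density. On a fold, $c$ becomes $c/\sqrt K$. The identity \eqref{eq:id} does not use separation, and it gives the scaled bias $\varphi(c/\sqrt K)-\varphi(c)>0$ for every $n$.
\end{example}

\appendix
\section{Proofs of Theorem~\ref{thm:main} and Theorem~\ref{thm:rand}}
\label{app}
The proof of Theorem~\ref{thm:main} rests on the following deterministic inequality.

\begin{lemma}
\label{lem:min}
Let $v,\mu\in\mathbb R^m$ with $\min_j\mu_j=0$. Suppose that $\mu_j\le a$ for $j$ in a set $G$, and $\mu_j\ge b$ for $j\notin G$, where $0<b\le\infty$. If $s$ minimizes $v_j+\mu_j$, then
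\[
-\frac{2\|v\|^2}{b}\ \le\ v_s-\min_{j\in G}v_j\ \le\ a.
\]
\end{lemma}

\begin{proof}
Choose $j_0$ with $\mu_{j_0}=0$, so that $j_0\in G$, and let $g$ minimize $v_j$ over $G$. The upper bound follows from $v_s\le v_s+\mu_s\le v_g+a$. The lower bound is clear if $s\in G$. Otherwise $d=v_{j_0}-v_s\ge\mu_s\ge b$, and so
$v_g-v_s\le d\le d^2/b\le2\|v\|^2/b$.
\end{proof}

We use three textbook facts \citep[Chapter 2]{vdv}, the last only for Theorem~\ref{thm:rand}.
\begin{enumerate}
\item[(F1)] A sequence of random vectors with bounded second moments has a subsequence that converges in distribution. Along any such subsequence, the means converge to the mean of the limit.
\item[(F2)] (Lindeberg--Feller.) For each $n$, let $\xi_{ni}$ be finitely many independent centered vectors. If $\sum_i\mathrm{Cov}(\xi_{ni})\to\Sigma$ and $\sum_iE[\|\xi_{ni}\|^2\I(\|\xi_{ni}\|>\eta)]\to0$ for each $\eta>0$, then $\sum_i\xi_{ni}$ converges in distribution to $N(0,\Sigma)$.
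\item[(F3)] (Scheff\'e.) If probability densities $p_n$ converge pointwise to a probability density $p$, then $\int|p_n-p|\to0$.
\end{enumerate}
The variance bound gives $E\|Z\|^2=E\|Z^1\|^2\le mC$. Both theorems claim that a sequence of numbers tends to $0$, so it is enough to prove this along the subsequences in the next lemma.

\begin{lemma}
\label{lem:clt}
Under the variance bound and Assumption~\ref{ass:clt}, every subsequence has a further subsequence along which $\Sigma_n$ has a limit $\Sigma$, and both $Z$ and $Z^1$ converge in distribution to $W\sim N(0,\Sigma)$.
\end{lemma}

\begin{proof}
In case (a), make the bounded sequence $\Sigma_n$ converge and apply (F2) to $Z$ and to $Z^1$. In case (b), use (F1) to make $Z^1$ converge, and let $\psi$ be the characteristic function of the limit. As $\sqrt K\,Z=\sum_kZ^k$ is a sum of i.i.d.\ terms, $(\psi(t)e^{t^T\Sigma t/2})^K=1$ for all $t$. A continuous function from $\mathbb R^m$ to the $K$th roots of unity is constant, and $\psi(0)=1$. Thus $\psi(t)=e^{-t^T\Sigma t/2}$.
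\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
\begin{proof}
For $l\ne k$, the index $j_k^*$ is independent of $Q^l$, so $E[Q^l_{j_k^*}]=E[\Err_{j_k^*}]$. Hence $E[\widehat\Delta]=\Delta_{out}(n/K)/\sqrt K$, which gives \eqref{eq:id}.

The index $j^*$ minimizes $Z_j+\mu_j$, and $j_1^*$ minimizes $Z^1_j+\mu_j/\sqrt K$. By Assumption~\ref{ass:sep}, Lemma~\ref{lem:min} applies to each for large $n$, with $G=J_{good}$ and nonrandom $a\to0$, $b\to\infty$. Taking expectations and using the bounded second moments,
\begin{align*}
\sqrt n\,\Delta_{out}(n)&=-E[Z_{j^*}]=-E[M(Z)]+o(1),\\
\sqrt{n/K}\,\Delta_{out}(n/K)&=-E[Z^1_{j_1^*}]=-E[M(Z^1)]+o(1).
\end{align*}
This gives \eqref{eq:red}. Finally, $M$ is continuous and $|M(v)|\le\|v\|$. Along a subsequence from Lemma~\ref{lem:clt}, (F1) therefore shows that $E[M(Z)]$ and $E[M(Z^1)]$ both tend to $E[M(W)]$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:rand}}
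As in \citet{harris} and \citet{guan}, the two randomized vectors are independent in the Gaussian limit. We reach that limit in total variation, so it does not matter that the selection rule is discontinuous and depends on $n$. Total variation bounds also appear in the analysis of this randomization by \citet{ry}.

\begin{proof}
Work along a subsequence from Lemma~\ref{lem:clt}, where $(Z,\hat\Sigma)$ converges in distribution to $(W,\Sigma)$. Write $\varphi_A$ for the $N(0,A)$ density, and let $\Gamma=\Sigma+\sigma_0^2I$. The pair $(Z+\epsilon,z)$ has density
\[
p_n(u,w)=E\big[\varphi_{\sigma_0^2I}(u-Z)\,\varphi_{\hat\Sigma+\sigma_0^2I}(w)\big].
\]
The integrand is continuous in $(Z,\hat\Sigma)$ and at most $(2\pi\sigma_0^2)^{-m}$. So $p_n(u,w)\to p(u,w):=\varphi_\Gamma(u)\varphi_\Gamma(w)$, and $\int|p_n-p|\to0$ by (F3).

Let $h_n(u,w)$ be the coordinate of $u-w/\sqrt\alpha$ at the index that minimizes $\mu_j+u_j+\sqrt\alpha\,w_j$. This index is unique almost everywhere. The $H$ draws have the same law, so the scaled bias equals $\int h_np_n$. Under $p$, the centered jointly Gaussian vectors $u+\sqrt\alpha\,w$ and $u-w/\sqrt\alpha$ have cross-covariance $\Gamma-\Gamma=0$. They are thus independent, and $\int h_np=0$. By Cauchy--Schwarz,
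\[
\Big(\int h_np_n\Big)^2=\Big(\int h_n\,(p_n-p)\Big)^2
\le\int\|u-w/\sqrt\alpha\|^2\,(p_n+p)\ \cdot\int|p_n-p|\ \to\ 0,
\]
because $E\|Z+\epsilon\|^2\le m(C+\sigma_0^2)$ and $E\|z\|^2=E[\operatorname{tr}\hat\Sigma]+m\sigma_0^2$ are bounded.
\end{proof}

\begin{remark}
The default choice $\hat\sigma_0^2=\min_j\hat\Sigma_{jj}$ of \citet{guan} is also covered if the diagonal of $\Sigma_n$ stays away from $0$. Along the subsequence, $\hat\sigma_0$ tends in probability to a constant $\sigma_0>0$. Replacing $\hat\sigma_0$ by $\max(\hat\sigma_0,\sigma_0/2)$ alters the procedure only on an event of vanishing probability, which changes the scaled bias by $o(1)$ by Cauchy--Schwarz. The integrand defining $p_n$ is then bounded and continuous in $(Z,\hat\Sigma,\hat\sigma_0)$, and the same proof applies.
\end{remark}

\end{document}
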